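# Optimal Sample Complexity for Localized Learning in Networked Markov Potential Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Chen, Lin and Wierman (2023) introduced networked Markov potential games and stated an $\tilde O(\tilde\epsilon^{-4})$ sample complexity for a localized actor-critic method, measured by the averaged Nash regret. They asked whether the single-agent rate is attainable. We give a localized algorithm that needs $\tilde O(\tilde\epsilon^{-2}\log n)$ samples for $n$ agents, and we prove a matching lower bound. The guarantee requires no visitation, ergodicity or Łojasiewicz assumption. As in the earlier work, it holds up to a localization error. We reduce this error from the square root of the potential's decay coefficient to nearly its first power, and show that the first power is unavoidable. For Markov potential games on graphs of polynomial growth, no residual error remains.

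## 1 Introduction

Traffic, wireless and power networks contain many self-interested agents, each of which interacts directly with only a few others. Multi-agent reinforcement learning (MARL) is useful in such systems only if its cost is governed by the size of a neighborhood and not by the size of the network.

Zhou et al. (2023) formalized the competitive version of this problem through networked Markov potential games (NMPGs). Their main theorem gives a sample complexity of $\tilde O(\tilde\epsilon^{-4})$, up to errors from localization, exploration and function approximation. Besides the rate, the bound has two weaknesses. It is proportional to the inverse of the smallest visitation probability of a global state, which is exponential in the number of agents. It also assumes that a certain constant stays positive along the random path of the algorithm. The authors left open both the removal of this assumption and the gap to the single-agent rate $\tilde\epsilon^{-2}$.

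This paper addresses the following question: *Can competing agents that use only local information learn as fast as a single agent?*

### 1.1 Main Contributions

We show that they can. Our actor makes a best-response move only when confidence intervals certify that the move is worthwhile. It explores through a bonus that neighbors share, which preserves the potential structure. We give two critics with linear function approximation, one model-free and one factored.

Under the decay assumption of Zhou et al., with coefficient $\nu(\kappa_G)$, the results compare as follows (Theorem 2 and Corollary 1).

| | Zhou et al. (2023) | This paper | Lower bound (Theorem 5) |
|---|---|---|---|
| Samples, in $\tilde\epsilon$ | $\tilde O(\tilde\epsilon^{-4})$ | $\tilde O(\tilde\epsilon^{-2})$ | $\Omega(\tilde\epsilon^{-2})$ |
| Samples, in $n$ | exponential, through the visitation constant | $\tilde O(\log n)$ | $\Omega(\log n)$ |
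| Error due to $\nu$ | $O(\sqrt{\nu(\kappa_G)})$ | $\tilde O(\nu(\kappa_G))$ | $\Omega(\nu(\kappa_G))$ |
| Exploration error | present | none | |
| Visitation, ergodicity and Łojasiewicz assumptions | required | none | |

Theorem 1 also removes the decay assumption, so it applies to every NMPG. Theorem 4 produces, at the same rate, a single policy that is an approximate equilibrium for all agents at once.

These gains have a price. Our agents exchange policies and critics with nearby agents, and each update searches over the agent's own policy space. We bound samples and communication rounds, not arithmetic. Optimality is claimed only in $\tilde\epsilon$ and $n$.

### 1.2 Related Work

**Markov Potential Games.** Most guarantees for Markov potential games (MPGs) let every agent observe the global state (Leonardos et al., 2022; Ding et al., 2022). In that setting, Song et al. (2022) obtain $\tilde O(\tilde\epsilon^{-3})$ samples by coordinate ascent. Dong et al. (2024) obtain averaged Nash regret of order $T^{-1/5}$. Etesami (2026, 2027) obtains $T^{-1/4}$ with episodes and $T^{-1/5}$ fully online, up to residual terms. Jordan and Kamgarpour (2026) allow partial observation with decoupled dynamics and obtain quasi-polynomial bounds. These methods communicate less than ours, but they do not cover local policies with coupled dynamics.

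**Optimism in Structured Games.** Centralized optimistic algorithms are known for congestion games (Cui et al., 2022) and factored Markov games (Ni et al., 2022). Their bounds have the $\tilde\epsilon^{-2}$ rate and are polynomial in $n$. The facility bonuses of Cui et al. keep the optimistic game a congestion game, and they are the closest precedent for our shared bonus. Our critics use standard tools from linear bandits (Abbasi-Yadkori et al., 2011; Zanette et al., 2020) and factored MDPs (Kearns and Koller, 1999; Osband and Van Roy, 2014).

**MARL in Networked Systems.** The network model and its exponential decay property are due to Qu et al. (2022). We know of no earlier improvement on the rate of Zhou et al. for NMPGs. Zhang et al. (2026) observe, for average rewards, that a stationary point over local policies can have a positive Nash gap. Section 3.1 gives a discounted instance of this phenomenon.

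**Local Dynamics on Graphs.** Lyapunov functions with weights that decay in distance come from majority dynamics (Ginosar and Holzman, 2000; Tamuz and Tessler, 2015). Our approximate potential localizes the path construction of Monderer and Shapley (1996). Approximate potentials in general are studied by Candogan et al. (2013) and Guo et al. (2023). Balliu et al. (2025) study the communication rounds needed to solve potential problems with known payoffs.

## 2 Problem Description

**Network Structure.** We use the model of Zhou et al. (2023). The agents $\mathcal N=\{1,\dots,n\}$ are the vertices of an undirected graph. Let $N_i^\kappa=\{j:\mathrm{dist}(i,j)\le\kappa\}$ and $n(\kappa)=\max_i|N_i^\kappa|$. Agent $i$ has finite state and action spaces $\mathcal S_i$ and $\mathcal A_i$, of sizes at most $S$ and $A$.

**Transitions and Rewards.** The initial global state has an arbitrary law $\mu$. The state evolves by
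$$P(s'\mid s,a)=\prod_i P_i(s_i'\mid x_i),\qquad x_i=(s_{N_i^1},a_i).$$
Agent $i$ earns $r_i(y_i)\in[0,1]$, where $y_i=(s_{N_i^{\kappa_r}},a_{N_i^{\kappa_r}})$. The agents know none of $\mu$, $P_i$ and $r_i$.

**Policy and Objective.** A local policy is a map $\xi_i:\mathcal S_i\to\Delta(\mathcal A_i)$. We write $\Xi_i$ for the set of these maps and $\Xi=\prod_i\Xi_i$. For a discount factor $\gamma\in(0,1)$, put $R=1/(1-\gamma)$ and
$$J_i(\xi)=\mathbb E_\xi\sum_{t\ge0}\gamma^tr_i(y_i(t)),\qquad J_i^H(\xi)=\mathbb E_\xi\sum_{t<H}\gamma^tr_i(y_i(t)).$$
Both lie in $[0,R]$, and $0\le J_i-J_i^H\le R\gamma^H$.

**Sampling.** The agents play $M$ episodes of length $H$, each started independently from $\mu$. This uses $MH$ samples. We set $\kappa_c=\kappa_r+H-1$ and $n_c=n(\kappa_c)$, so that $\gamma^H=\gamma^{\kappa_c-\kappa_r+1}$.

**Notation.** When agent $k$ deviates from $\xi$ to $\xi'=(\xi_k',\xi_{-k})$, we write $D_kf=f(\xi')-f(\xi)$. The notation $\tilde O$ hides logarithms of $1/\tilde\epsilon$, of the local parameters, and of $\log(2n)$. It never hides a power of $\log n$.

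## 3 Networked MPGs

The first two definitions are from Zhou et al. (2023).

**Definition 1.** The game is a *$\kappa_G$-NMPG* if there are functions $\Phi_i:\Xi\to\mathbb R$ such that $D_kJ_k=D_k\Phi_i$ for all $i$, all $k\in N_i^{\kappa_G}$, and all deviations of $k$. It is an *MPG* if one function serves for all agents. An MPG is a $\kappa_G$-NMPG for every $\kappa_G$.

**Definition 2.** Let $\text{NE-Gap}_i(\xi)=\max_{\xi_i'}J_i(\xi_i',\xi_{-i})-J_i(\xi)$. For policies $\xi(0),\dots,\xi(M-1)$, let
$$\mathrm{Reg}_i=\frac1M\sum_{m<M}\text{NE-Gap}_i(\xi(m)),\qquad \text{Avg-Nash-Regret}=\max_i\mathrm{Reg}_i .$$

We also need to measure how strongly distant agents affect incentives.

**Definition 3.** Let $\omega(\kappa)$ be the largest possible change in a deviation gain $D_kJ_k$ when the policies outside $N_k^\kappa$ are altered. The maximum is over all $k$ and all deviations.

The *cone* of agent $i$ is $\mathcal C_i=\{(j,t):0\le t<H,\ \mathrm{dist}(i,j)\le\kappa_c-t\}$.

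**Lemma 1.** The law of $(s_j(t),a_j(t))_{(j,t)\in\mathcal C_i}$, and hence $J_i^H$, depends on $\xi$ only through $\xi_{N_i^{\kappa_c}}$. Moreover, $\omega(\kappa)\le2R\gamma^{\kappa-\kappa_r+1}$.

The next lemma combines the local potentials into one approximate potential that is a sum of local terms. Both lemmas are proved in Appendix A.

**Lemma 2.** In a $\kappa_G$-NMPG, let $0\le\rho\le2\kappa_G$ be an integer. There are functions $F_j:\Xi\to[-R,R]$, with $F_j$ depending only on $\xi_{N_j^\rho}$, such that every deviation satisfies
$$\Big|D_k\sum_jF_j-D_kJ_k\Big|\le\alpha_\rho:=4n(\rho)\,\omega(\rho).$$

### 3.1 An Example Where Gradient Play Stalls

Take two adjacent agents with $\mathcal S_1=\mathcal S_2=\mathcal A_1=\{0,1\}$, where agent 2 has a single action. Let $\mu$ be uniform, and set
$$s_1(t+1)=a_1(t),\qquad s_2(t+1)=s_1(t),\qquad r_1=r_2=\mathbf 1\{a_1=s_2\}.$$
This game is an MPG.

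Under the uniform policy, the state is uniform at all times and the advantage function equals $\mathbf 1\{a_1=s_2\}-\frac12$. Its average over $s_2$ is zero, so the softmax policy gradient vanishes. Exact gradient play started from the uniform policy therefore never moves. However, always playing $0$ earns $\frac12$ on average at times $0$ and $1$, and earns $1$ afterwards. The Nash gap thus stays at least $\gamma^2R/2$.

The example satisfies the hypotheses of the exact-gradient theorem of Zhou et al., with $\kappa_G=1$, $\nu(1)=0$, $D\le4R$ and $c=\frac12$ in their notation. That theorem therefore needs a further hypothesis. The step that fails is a gradient-domination inequality borrowed from the setting of global-state policies, and their main theorem uses the same step. We keep their stated bound as the benchmark, but we use none of their results.

## 4 Algorithm Design

The example shows that first-order information does not suffice, so our actor compares whole local policies. Let $q=2AHM$. Let $\Xi_i^q$ consist of the local policies whose probabilities are all positive multiples of $1/q$, and let $\Xi^q=\prod_i\Xi_i^q$.

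### 4.1 Actor: Certified Best Response

Suppose each agent $j$ holds an estimate $\hat J_j$ of $J_j^H$ and a confidence width $B_j$. Both are $[0,R]$-valued functions of $\xi_{N_j^{\kappa_c}}$. Define the *shared bonus* and the *certified gain* by
$$\bar B_k=\sum_{j\in N_k^{\kappa_c}}B_j,\qquad g_k(\xi)=\max_{\xi_k'\in\Xi_k^q}\Big\{D_k(\hat J_k+2\bar B_k)-B_k(\xi)-B_k(\xi')\Big\}.\tag{1}$$

**Algorithm 1 (one actor step, with threshold $\tau$).**

1. Every agent draws an independent uniform number. Agent $k$ is *selected* if its number is the largest in $N_k^{2\kappa_c}$, as in Luby (1986).
2. Every selected agent $k$ with $g_k(\xi)>\tau$ *moves* to a maximizer in (1).

The bonus includes every width that agent $k$ can influence, so $D_k\bar B_k=D_k\sum_jB_j$. Adding it therefore preserves the potential structure.

The maximum in (1) ranges over at most $q^{SA}$ policies. A costly search is to be expected here, since optimizing memoryless policies under partial observation is NP-hard in general (Vlassis et al., 2012).

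### 4.2 Critic: Confidence Intervals with Linear Function Approximation

Fix a feature dimension $d$, an approximation level $\epsilon_{\rm app}\ge0$, and $\delta\in(0,1/3]$. Put
$$\iota=\log(5dSAHMn_c),\qquad\iota_\delta=\iota+\log(1/\delta).$$
Both critics use the following routine. It receives at most $h$ pairs $(x,Y)$ per episode, with $Y\in[0,1]$.

**Algorithm 2 (lazy ridge regression, with features $\phi$).**

1. From the data of episodes $0,\dots,m-1$, form $V_m=hI+\sum\phi(x)\phi(x)^\top$ and $w_m=V_m^{-1}\sum\phi(x)Y$.
2. Keep a stored pair $(V,w)$, initially $(hI,0)$. Before episode $m$, replace it by $(V_m,w_m)$ if $\det V_m>2\det V$.
3. Output the estimate $\hat f(x)$, which is $\phi(x)^\top w$ clipped to $[0,1]$, and the width
$$b(x)=\epsilon_{\rm app}+\beta\|\phi(x)\|_{V^{-1}},\qquad\beta=2\sqrt{hd\iota_\delta}+\epsilon_{\rm app}\sqrt{hM}.$$

**Model-Free Critic.** Agent $i$ runs Algorithm 2 with $h=1$. The input $x$ is the played policy $\xi_{N_i^{\kappa_c}}$, and $Y=R^{-1}\sum_{t<H}\gamma^tr_i(y_i(t))$. It sets $\hat J_i=R\hat f$ and $B_i=R\min\{1,b\}$.

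**Factored Critic.** Agent $j$ runs Algorithm 2 with $h=H$ on two kinds of data.

- The pairs $(y_j(t),r_j(y_j(t)))$ give an estimate $\hat r_j$ and a width $b_j^r$.
- For each $s'\in\mathcal S_j$, the pairs $(x_j(t),\mathbf 1\{s_j(t+1)=s'\})$ give an estimate of $P_j(s'\mid\cdot)$. These regressions use the same features, so they have a common width $b_j^P$. Let $\hat P_j(\cdot\mid x)$ be a probability vector nearest in $\ell_1$ to the vector of estimates.

For $m=0$, set $\hat J_i=0$ and $B_i=R$. For $m\ge1$, let $k_m$ be the largest power of two not exceeding $m$. Let $\hat\mu$ be the empirical law of the first $k_m$ initial states. Write $\hat{\mathbb E}_\xi$ for the expectation over the cone $\mathcal C_i$ under $\hat\mu$, $\hat P$ and $\xi$. Define
$$Z_i=\min\Big\{1,\ \sum_{t<H}b_i^r(y_i(t))+S\!\!\sum_{t\ge0,\ (j,t+1)\in\mathcal C_i}\!\!b_j^P(x_j(t))\Big\},\qquad u_m=\sqrt{\frac{2n_c(SA+d^2)\iota_\delta}{k_m}},$$
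and set
$$\hat J_i(\xi)=\hat{\mathbb E}_\xi\sum_{t<H}\gamma^t\hat r_i(y_i(t)),\qquad B_i(\xi)=R\min\{1,\ 3\hat{\mathbb E}_\xi Z_i+u_m\}.$$

### 4.3 Optimistic Localized Actor-Critic

**Algorithm 3.** The inputs are $M,H,L,\tau$ and any $\xi^{0,0}\in\Xi^q$. For $m=0,\dots,M-1$:

1. *Critic update.* Compute $\hat J_j^m$ and $B_j^m$ from the earlier episodes.
2. *Actor update.* Apply Algorithm 1 $L$ times, producing $\xi^{m,1},\dots,\xi^{m,L}$. Set $\xi^{m+1,0}=\xi^{m,L}$.
3. *Play.* Draw $\ell_m$ uniformly from $\{0,\dots,L-1\}$ using a shared random seed. Play one episode with $\xi(m)=\xi^{m,\ell_m}$.

Actor steps consume no samples, and each uses only information from within distance $2\kappa_c$. When $L=1$, no shared seed is needed. Regret is measured on the policies that generate the data, so it includes the cost of exploration.

## 5 Algorithm Analysis

Section 5.1 lists the assumptions, Section 5.2 states the results, and Section 5.3 outlines the proofs. Complete proofs are in the appendices.

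### 5.1 Assumptions

**Assumption 1.** Each function $f$ estimated by the critic satisfies $\sup_x|f(x)-\phi(x)^\top w^*|\le\epsilon_{\rm app}$ for some $\|w^*\|_2\le\sqrt d$, and $\|\phi(x)\|_2\le1$. For the model-free critic, $f=J_j^H/R$. For the factored critic, $f$ ranges over $r_j$ and $P_j(s'\mid\cdot)$.

This approximation error differs from that of Zhou et al., who approximate $Q$-functions. It places no restriction on the game, because $\epsilon_{\rm app}=0$ is always attainable with a local dimension:

- For the factored critic, one-hot features give $d=\max\{S^{n(1)}A,(SA)^{n(\kappa_r)}\}$, which does not grow with $\kappa_c$.
- For the model-free critic, Lemma 7 gives exact features with $d\le(H+1)^{SAn_c}$.

The next assumption is the decay condition of Zhou et al., at radius $\kappa_G$ only. Theorems 1, 3 and 4 do not use it.

**Assumption 2.** Write $\Phi_i(\theta)$ for the local potential at the softmax policy with parameters $\theta$. Whenever $\theta$ and $\theta'$ agree on $N_i^{\kappa_G}$,
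$$|\Phi_i(\theta)-\Phi_i(\theta')|\le\nu(\kappa_G)\max_j\|\theta_j-\theta_j'\|_2 .$$

The actor analysis uses three properties of the critic.

**Definition 4.** A critic is *$(U,\epsilon_{\rm critic},\delta)$-calibrated* if the following holds for each agent $j$ and each adaptive choice of played policies $\xi(m)\in\Xi^q$. Property (C1) always holds, and (C2) and (C3) hold together with probability at least $1-\delta$.

- **(C1)** The functions $B_j^{m+1}$ and $B_j^m$ differ for at most $U$ values of $m$.
- **(C2)** $|\hat J_j^m(\xi)-J_j^H(\xi)|\le B_j^m(\xi)$ for all $m<M$ and all $\xi\in\Xi^q$.
- **(C3)** $\frac1M\sum_{m<M}B_j^m(\xi(m))\le\epsilon_{\rm critic}$.

### 5.2 Results

Our main theorem applies to every NMPG on every graph.

**Theorem 1.** Run Algorithm 3 with a calibrated critic on a $\kappa_G$-NMPG. Suppose that $\tau\ge4(\alpha_\rho+R\gamma^H)$ for some $\rho\le2\kappa_G$. Put
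$$\bar\kappa=\max\{\rho,\kappa_c,1\},\qquad\eta=\frac{\tau}{32R\bar\kappa\,n(\bar\kappa)},\qquad W=\max_i\sum_je^{-\eta\,\mathrm{dist}(i,j)}\le n .$$
Then, for each $i$, with probability at least $1-(MW+n_c+2)\delta$,
$$\mathrm{Reg}_i\le\frac54\tau+4n_c\,\epsilon_{\rm critic}+\frac{22R\,n(2\kappa_c)}{M}\Big(\frac{(U+2)W}{L}+\log\frac1\delta\Big).$$

The first term is the localization error and the second is statistical. The third accounts for the time the actor needs to settle. The quantity $W$ is bounded independently of $n$ on graphs of subexponential growth. On other graphs it can be of order $n$, but it is offset by $L$, which costs no samples.

Under the decay assumption, one actor step per episode suffices on every graph.

**Theorem 2.** Run Algorithm 3 with a calibrated critic and $L=1$ on a $\kappa_G$-NMPG satisfying Assumption 2. Put
$$\bar\nu=\nu(\kappa_G)\sqrt{SA}\log q,\qquad\Gamma=n(\kappa_G)\,n_c\,n(2\kappa_c),$$
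and suppose that $\tau\ge2R\gamma^H+4\bar\nu$. Then, for each $i$, with probability at least $1-(n(\kappa_G+\kappa_c)+1)\delta$,
$$\mathrm{Reg}_i\le\frac32\tau+13\,\Gamma\Big(\epsilon_{\rm critic}+\frac{R\,(U+1+\log(1/\delta))}{M}\Big).$$

The number of agents does not appear in this bound. It remains to control the critic.

**Theorem 3.** Let Assumption 1 hold, and put $\bar\epsilon=4d\sqrt{\iota\,\iota_\delta/M}+3\sqrt{d\iota}\,\epsilon_{\rm app}$.

1. The model-free critic is calibrated with $U=2d\iota$ and $\epsilon_{\rm critic}=R\bar\epsilon$.
2. The factored critic is calibrated with $U=6n_cd\iota$ and $\epsilon_{\rm critic}=CRn_c(SH+\sqrt{SA})\,\bar\epsilon$, where $C$ is an absolute constant.

The first term of $\bar\epsilon$ decays as $M^{-1/2}$. We write $\mathcal E_{\rm FA}$ for the contribution of the second term to the regret bound. It is proportional to $\epsilon_{\rm app}$ and vanishes for exact features.

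**Corollary 1.** Let $\tilde\epsilon\in(0,1]$. With either critic and fixed local parameters, $\tilde O(\tilde\epsilon^{-2}\log 2n)$ samples suffice for
$$\mathbb E[\text{Avg-Nash-Regret}]\le\tilde\epsilon+\mathcal E_{\rm FA}+\mathcal E_{\rm LO},$$
where the localization error is as follows.

1. In every $\kappa_G$-NMPG, $\mathcal E_{\rm LO}=5\alpha_\rho+5R\gamma^{\kappa_c-\kappa_r+1}$ for any $\rho\le2\kappa_G$.
2. Under Assumption 2 and with $L=1$, $\mathcal E_{\rm LO}=6\bar\nu+3R\gamma^{\kappa_c-\kappa_r+1}$.
3. Suppose the game is an MPG and $n(\kappa)\le C_0(1+\kappa)^p$ for constants $C_0$ and $p\ge1$. With the factored critic, one-hot features and $H=\Theta(\log(2/\tilde\epsilon))$, the same sample bound holds with $\mathcal E_{\rm FA}=\mathcal E_{\rm LO}=0$.

For the weaker criterion $\max_i\mathbb E[\mathrm{Reg}_i]$, the factor $\log2n$ becomes $\log 2W$ in case 1 and disappears in cases 2 and 3.

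In case 1 with the factored critic, the full sample count is
$$\tilde O\Big(\frac{n_c^4\,d^2H(S^2H^2+SA)\log 2n}{(1-\gamma)^2\,\tilde\epsilon^{2}}\Big),\tag{2}$$
which is polynomial in the neighborhood size $n_c$.

A small averaged regret allows different agents to be dissatisfied in different episodes. If regret during learning is not a concern, one can instead obtain a single good policy at the same rate.

**Theorem 4.** Consider a $\kappa_G$-NMPG, a calibrated critic, and $\rho\le2\kappa_G$. Put $\epsilon_*=2n(2\kappa_c)\big(\epsilon_{\rm critic}+R\log(1/\delta)/M\big)$. There is a procedure that uses $M$ episodes and $\lceil2nR/\epsilon_*\rceil$ further rounds of $2\kappa_c$-hop communication and, with probability at least $1-2n\delta$, returns $\xi$ with
$$\max_i\text{NE-Gap}_i(\xi)\le6\epsilon_*+\alpha_\rho+2R\gamma^H.$$

Finally, neither the rate nor the error due to $\kappa_G$ can be substantially improved.

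**Theorem 5.**

1. Fix any graph on $n$ vertices. Consider any algorithm, even a centralized one, that observes $N$ global transitions and outputs a finite sequence of policies. There is an MPG with $S=A=2$ and $\kappa_r=0$ on which
$$\mathbb E[\text{Avg-Nash-Regret}]\ge\frac{\gamma R}{72}\min\Big\{1,\sqrt{\frac{\log 2n}{N}}\Big\}.$$
2. For each $\kappa_G\ge1$, there is a $\kappa_G$-NMPG on a path that has $\kappa_r=1$ and satisfies Assumption 2, in which every sequence of policies has
$$\text{Avg-Nash-Regret}\ge\nu(\kappa_G)=\frac{\omega(2\kappa_G)}4=\frac{\gamma^{2\kappa_G+1}}{4(1-\gamma^2)}.$$

Thus the term $\bar\nu$ is tight up to a factor $O(\sqrt{SA}\log q)$, and $\alpha_{2\kappa_G}$ is tight up to a factor $O(n(2\kappa_G))$.

### 5.3 Proof Sketch

**Analysis of the Actor.** The certified gain serves two purposes. When it is large, the move raises the true objective plus the bonus. When it is small, the Nash gap is bounded by the widths at the *current* policy, and (C3) controls those widths because that policy is played.

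A global potential bounds only the total gain of all agents. To isolate agent $i$, we weight the local terms of Lemma 2 and the widths by $e^{-\eta\,\mathrm{dist}(i,j)}$. The weights vary so slowly that every move with gain above $\tau$ still increases the weighted sum. Since the widths change rarely, the total gain of agent $i$ is $O(RUW)$.

**Analysis of the Critic.** All data are reused to evaluate all policies, so no fresh batch is needed after a move. For the factored critic, we couple the true and estimated systems on the cone. The errors of the local kernels then add, which avoids any dependence on the number of joint states of the cone.

## 6 Conclusion

Localized learning in NMPGs has sample complexity $\tilde\Theta(\tilde\epsilon^{-2}\log n)$, up to a localization error, and it needs no exploration assumption. There is therefore no gap in $\tilde\epsilon$ between this problem and single-agent learning. Three questions remain open: the optimal dependence on $1-\gamma$ and the local sizes, whether the rate is attainable without exchanging policies, and whether $L=1$ suffices on all graphs without Assumption 2.

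# Appendices

## A Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** If $t\ge0$ and $(j,t+1)\in\mathcal C_i$, then $(l,t)\in\mathcal C_i$ for all $l\in N_j^1$. Each action depends only on the agent's own state. Hence the cone variables can be generated from the initial states, kernels and policies in $N_i^{\kappa_c}$ alone. They include $y_i(t)$ for $t<H$, because $\kappa_r\le\kappa_c-t$.

For $\kappa\ge\kappa_r$, apply this with horizon $H'=\kappa-\kappa_r+1$. The gain $D_kJ_k^{H'}$ does not depend on policies outside $N_k^\kappa$, and it is within $R\gamma^{H'}$ of $D_kJ_k$. For $\kappa<\kappa_r$, the claim follows from $\omega\le2R$. ∎

**Proof of Lemma 2.** Write $\omega=\omega(\rho)$ and $[j]=\{1,\dots,j\}$. Let $\xi^I$ equal $\xi$ on the set $I$ and the uniform policy elsewhere. Define
$$F_j^*(\xi)=J_j(\xi^{[j]})-J_j(\xi^{[j-1]}),\qquad F_j(\xi)=F_j^*(\xi^{N_j^\rho}).$$
Then $F_j$ has the required range and locality, and $|F_j-F_j^*|\le\omega$ by Definition 3.

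Fix a deviation of agent $k$, and put
$$T(I)=J_k(\xi_k',\xi^I_{-k})-J_k(\xi_k,\xi^I_{-k}),\qquad T_j=T([j]\cap N_k^\rho).$$
Again by Definition 3, $|T([j])-T_j|\le\omega$. We compute $D_kF_j$ in four cases.

- If $j<k$, then $D_kF_j=0$.
- If $j=k$, then $D_kF_k=T_k$.
- If $j>k$ and $j\notin N_k^\rho$, then $D_kF_j=0=T_j-T_{j-1}$.
- Suppose $j>k$ and $j\in N_k^\rho$. Since $\rho\le2\kappa_G$, both agents lie in some $N_l^{\kappa_G}$. The function $J_j-\Phi_l$ does not depend on $\xi_j$, and $J_k-\Phi_l$ does not depend on $\xi_k$. So $J_j$ and $J_k$ have the same mixed second differences in $(\xi_j,\xi_k)$. This gives $D_kF_j^*=T([j])-T([j-1])$, and therefore $|D_kF_j-(T_j-T_{j-1})|\le4\omega$.

Summing over $j$ gives $|D_k\sum_jF_j-T_n|\le4(n(\rho)-1)\omega$. Finally, $|T_n-D_kJ_k|\le\omega$. ∎

## B Analysis of the Actor

### B.1 Supporting Lemmas

**Lemma 3.** Let $X_t\in[0,b]$ be a finite adapted sequence, and let $\bar X_t$ be the conditional mean of $X_t$ given the past. Each of the following holds with probability at least $1-\delta$:
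$$\sum\bar X_t\le2\sum X_t+2b\log\tfrac1\delta,\qquad\sum X_t\le2\sum\bar X_t+b\log\tfrac1\delta .$$

*Proof.* On $[0,1]$ we have $e^{-x}\le1-x/2$ and $e^x\le1+2x$. Hence $\exp\sum(\bar X_t/2-X_t)/b$ and $\exp\sum(X_t-2\bar X_t)/b$ are supermartingales. Apply Markov's inequality. ∎

**Lemma 4.** For every $\xi$ and $i$, some $\xi_i'\in\Xi_i^q$ satisfies $|J_i^H(\xi_i',\xi_{-i})-J_i^H(\xi)|\le R/M$.

*Proof.* At each state, round the numbers $(q-|\mathcal A_i|)\,\xi_i(a\mid s)$ up or down to integers with sum $q-|\mathcal A_i|$. Add one to each and divide by $q$. The total variation error is at most $3A/(2q)\le1/(HM)$. The two trajectories can therefore be coupled to agree for $H$ steps with probability at least $1-1/M$. ∎

**Lemma 5.** Fix a round $m$ and a policy $\xi\in\Xi^q$.

(a) A maximizer in (1) satisfies $D_k(J_k^H+2\bar B_k)\ge g_k(\xi)-2R$. If (C2) holds for $k$, it satisfies $D_k(J_k^H+2\bar B_k)\ge g_k(\xi)$.

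(b) If (C2) holds for $k$, then $\text{NE-Gap}_k(\xi)\le g_k(\xi)+4\bar B_k(\xi)+R\gamma^H+R/M$.

*Proof.* For a maximizer,
$$D_k(J_k^H+2\bar B_k)=g_k(\xi)+D_k(J_k^H-\hat J_k)+B_k(\xi)+B_k(\xi').$$
Part (a) follows from $|J_k^H-\hat J_k|\le R$ and from (C2), respectively.

For (b), take any $\xi_k'\in\Xi_k^q$. By (C2) and (1),
$$D_kJ_k^H\le D_k\hat J_k+B_k(\xi)+B_k(\xi')\le g_k(\xi)-2D_k\bar B_k+2B_k(\xi)+2B_k(\xi').$$
Since $B_k\le\bar B_k$, the right side is at most $g_k(\xi)+4\bar B_k(\xi)$. Now use Lemma 4 and $|D_kJ_k-D_kJ_k^H|\le R\gamma^H$. ∎

### B.2 Steps Common to Theorems 1 and 2

Selected agents are more than $2\kappa_c$ apart, and the expression maximized in (1) depends only on policies in $N_k^{2\kappa_c}$. We may therefore execute simultaneous moves one at a time without changing any certified gain. Each move is then a unilateral deviation.

Fix $i$. Let $\Sigma_i$ be the sum of the certified gains over all moves of agent $i$. With $g=g_i(\xi^{m,\ell})$ computed from the critics of round $m$, put $G^{m,\ell}=\min\{R,g\}\mathbf 1\{g>\tau\}$.

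Nash gaps never exceed $R$. Hence, if (C2) and (C3) hold throughout $N_i^{\kappa_c}$, Lemma 5(b) gives
$$\mathrm{Reg}_i\le\tau+R\gamma^H+\frac RM+4n_c\epsilon_{\rm critic}+\frac1M\sum_mG^{m,\ell_m}.\tag{3}$$

In each step, agent $i$ is selected with conditional probability at least $1/n(2\kappa_c)$. Apply Lemma 3 to the variables $G^{m,\ell}\mathbf 1\{i\text{ is selected}\}$, whose sum is at most $\Sigma_i$. With probability at least $1-\delta$,
$$\sum_{m<M}\sum_{\ell<L}G^{m,\ell}\le2n(2\kappa_c)\big(\Sigma_i+R\log\tfrac1\delta\big).\tag{4}$$

### B.3 Proof of Theorem 1

We may assume $\tau\le R$, since otherwise the bound is trivial. Let $\lambda_j=e^{-\eta\,\mathrm{dist}(i,j)}$ and
$$\Psi^m(\xi)=\sum_j\lambda_j\big(F_j(\xi)+2B_j^m(\xi)\big).$$
Each bracket lies in $[-R,3R]$. Call agent $k$ *bad* if (C2) fails for $k$.

*One move.* Consider a move of agent $k$ in round $m$. Only the terms with $j\in N_k^{\bar\kappa}$ change. For these terms, $|\lambda_j-\lambda_k|\le(e^{\eta\bar\kappa}-1)\lambda_k\le2\eta\bar\kappa\lambda_k$. Replacing each $\lambda_j$ by $\lambda_k$ therefore changes $D_k\Psi^m$ by at most
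$$8R\eta\bar\kappa\,n(\bar\kappa)\lambda_k=\lambda_k\tau/4 .$$
Recall that $D_k\sum_jB_j^m=D_k\bar B_k^m$. Lemma 2, Lemma 5(a) and $g_k>\tau$ now give
$$D_k\Psi^m\ge\lambda_k\Big(D_k(J_k^H+2\bar B_k^m)-\alpha_\rho-R\gamma^H-\frac\tau4\Big)\ge\lambda_k\Big(\frac{g_k}2-2R\,\mathbf 1\{k\text{ bad}\}\Big).\tag{5}$$

*All moves.* By (C1), the critic updates lower $\Psi$ by at most $2RUW$ in total. The final and initial values of $\Psi$ differ by at most $4RW$. Each agent moves at most $ML$ times. Sum (5) over all moves, discard the positive gains of the other agents, and use $\lambda_i=1$:
$$\Sigma_i\le4RW(U+2)+4RML\sum_k\lambda_k\mathbf 1\{k\text{ bad}\}.$$
The last sum has mean at most $W\delta$. By Markov's inequality, with probability at least $1-MW\delta$ it is at most $1/M$. In that case
$$\Sigma_i\le4RW(U+2)+4RL.\tag{6}$$

*The played policies.* The index $\ell_m$ is drawn after the actor steps of round $m$. By the second inequality of Lemma 3, with probability at least $1-\delta$,
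$$\sum_mG^{m,\ell_m}\le\frac2L\sum_{m<M}\sum_{\ell<L}G^{m,\ell}+R\log\tfrac1\delta .$$
Together with (4) and (6), this gives
$$\sum_mG^{m,\ell_m}\le R\,n(2\kappa_c)\Big(\frac{16(U+2)W}{L}+16+5\log\tfrac1\delta\Big).$$
Substitute into (3), and use $R\gamma^H\le\tau/4$ and $\log(1/\delta)\ge1$. The failure probabilities sum to at most $(MW+n_c+2)\delta$. ∎

### B.4 Proof of Theorem 2

Work on the event that (4) holds and that (C2) and (C3) hold throughout $N_i^{\kappa_G+\kappa_c}$. This event has the stated probability.

Let $I=N_i^{\kappa_G}$ and $\tilde\Phi(\xi)=\Phi_i(\xi^I)$, with $\xi^I$ as in Appendix A. Changing the agents of $I$ one at a time shows that the range of $\tilde\Phi$ is at most $Rn(\kappa_G)$.

A policy in $\Xi_j^q$ is the softmax of $\theta_j=\log\xi_j$, and $\|\theta_j\|_2\le\sqrt{SA}\log q$. The uniform policy has $\theta_j=0$. So Assumption 2 gives $|\tilde\Phi-\Phi_i|\le\bar\nu$ on $\Xi^q$.

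Moves outside $I$ leave $\tilde\Phi$ unchanged. For a move of $k\in I$ in round $m$, Lemma 5(a) gives
$$D_k\tilde\Phi\ge D_kJ_k^H-R\gamma^H-2\bar\nu\ge\frac{g_k}2-2\bar B_k^m(\xi^{m,1}).$$
Here we used $\bar B_k^m\ge0$, and that the policy just after the move agrees with $\xi^{m,1}$ on $N_k^{2\kappa_c}$.

Since $L=1$, we have $\xi^{m,1}=\xi(m+1)$ for $m<M-1$. Hence (C1) and (C3) give, for each $j\in N_i^{\kappa_G+\kappa_c}$,
$$\sum_mB_j^m(\xi^{m,1})\le M\epsilon_{\rm critic}+R(U+1).$$
Summing over all moves yields
$$\Sigma_i\le2Rn(\kappa_G)+4n(\kappa_G)\,n_c\big(M\epsilon_{\rm critic}+R(U+1)\big).$$
By (3), (4) and $R\gamma^H\le\tau/2$,
$$\mathrm{Reg}_i\le\frac32\tau+12\,\Gamma\epsilon_{\rm critic}+\frac{R\Gamma}M\Big(8U+13+2\log\frac1\delta\Big),$$
which implies the claim. ∎

## C Analysis of the Critic

### C.1 Supporting Lemmas

Put $\delta'=\delta/(4Sn_c)$, so that $\log(1/\delta')\le\iota_\delta$.

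**Lemma 6.** In Algorithm 2, suppose that $\mathbb E[Y\mid\text{past},x]=f(x)$ and that $f$ satisfies Assumption 1.

(a) The stored pair changes at most $2d\iota$ times.

(b) With probability at least $1-\delta'$, $|\hat f(x)-f(x)|\le b(x)$ for all $x$ in all rounds.

(c) The widths of all observed inputs, each evaluated in its own round, sum to at most $hM\bar\epsilon$.

*Proof.* (a) We have $\det V_m/\det V_0\le(1+M)^d$, and each change at least doubles the stored determinant.

(b) We use Theorem 1 of Abbasi-Yadkori et al. (2011). It concerns predictable vectors $\phi_k$ and conditionally $\sigma$-sub-Gaussian noise $\zeta_k$. It states that, with probability at least $1-\delta'$, at all times,
$$\Big\|\sum\phi_k\zeta_k\Big\|^2_{V^{-1}}\le2\sigma^2\log\frac{\sqrt{\det V/\det V_0}}{\delta'},\qquad V=V_0+\sum\phi_k\phi_k^\top .$$
For $\zeta_k=Y_k-f(x_k)$ we may take $\sigma=\frac12$, so the right side is at most $d\iota_\delta$.

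Let $e_k=f(x_k)-\phi_k^\top w^*$. Then
$$V(w-w^*)=\sum\phi_k\zeta_k+\sum\phi_ke_k-hw^*.$$
Because $V\succeq\sum\phi_k\phi_k^\top$, the second term has $V^{-1}$-norm at most $\|e\|_2\le\epsilon_{\rm app}\sqrt{hM}$. The third has $V^{-1}$-norm at most $\sqrt{hd}$. Thus $\|w-w^*\|_V\le\beta$, and (b) follows from the Cauchy–Schwarz inequality.

(c) In round $m$, the eigenvalues of $V^{-1/2}V_mV^{-1/2}$ are at least $1$ and have product at most $2$. Hence $V^{-1}\preceq2V_m^{-1}$.

Let $z_m$ be the sum of $\|\phi(x)\|^2_{V_m^{-1}}$ over episode $m$. Then $z_m\le1$ and $\det V_{m+1}\ge(1+z_m)\det V_m$, so
$$\sum z_m\le2\sum\log(1+z_m)\le2d\iota .$$
By the Cauchy–Schwarz inequality, the widths sum to at most $hM\epsilon_{\rm app}+\beta\sqrt{4hMd\iota}\le hM\bar\epsilon$. ∎

**Lemma 7.** For the model-free critic, there are features that do not depend on $\mu$, $P$ or $r$ and that satisfy Assumption 1 with $\epsilon_{\rm app}=0$ and $d\le(H+1)^{SAn_c}$.

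*Proof.* For each $j\in N_i^{\kappa_c}$ and $s\in\mathcal S_j$, draw in advance a list of $H$ independent actions from $\xi_j(\cdot\mid s)$. Agent $j$ uses entry $t$ of this list if it is in state $s$ at time $t$.

Let $c$ record how often each action occurs in each list. Its law $p_\xi$ is a known product of multinomials, supported on at most $(H+1)^{SAn_c}$ points. Given $c$, the lists are uniformly random orderings, whatever $\xi$ is. Hence
$$J_i^H(\xi)/R=\sum_cp_\xi(c)\,w^*_c$$
for numbers $w^*_c\in[0,1]$ that do not depend on $\xi$. Take $\phi(\xi)=p_\xi$. ∎

For the factored critic, fix $i$, $m$ and $\xi$, and write $Z=Z_i$. Let $\mathbb E_s$ and $\hat{\mathbb E}_s$ denote expectations over the cone from initial state $s$, under $P$ and $\hat P$ respectively.

**Lemma 8.** Suppose that $\mathrm{TV}(P_j(\cdot\mid x),\hat P_j(\cdot\mid x))\le Sb_j^P(x)$ for all $j\in N_i^{\kappa_c}$ and all $x$. Then every $[0,1]$-valued function $f$ of the cone variables satisfies
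$$|\mathbb E_sf-\hat{\mathbb E}_sf|\le2\min\{\mathbb E_sZ,\ \hat{\mathbb E}_sZ\}.$$

*Proof.* Run the two systems together. While they agree, give them the same actions and couple each local transition maximally. Designate either system as the first, and evaluate on it
$$e_t=S\sum_{j:(j,t+1)\in\mathcal C_i}b_j^P(x_j(t)).$$
Given the joint history up to time $t$, the systems first separate in the next transition with probability at most $e_t$.

Let $t^*$ be the first $t$ with $e_0+\dots+e_t>1$, or $\infty$ if there is none. The event $\{t<t^*\}$ is determined at time $t$. So the probability of separation is at most
$$\mathbb E\sum_{t<t^*}e_t+\Pr(t^*<\infty).$$
Both $\sum_{t<t^*}e_t$ and $\mathbf 1\{t^*<\infty\}$ are at most the value of $Z$ on the first system. ∎

### C.2 Proof of Theorem 3

Part 1 is Lemma 6 with $h=1$. For part 2, fix an agent $i$.

*Property (C1).* The function $B_i^m$ changes only when $k_m$ changes or when one of at most $n_c+1$ stored matrices changes. This happens at most $\log_2(2M)+2d\iota(n_c+1)\le6n_cd\iota$ times.

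*The regressions.* Lemma 6(b) holds for all of the at most $Sn_c+1$ relevant regressions, except with probability $(Sn_c+1)\delta'$. On this event, $|\hat r_i-r_i|\le b_i^r$. Projection onto probability vectors at most doubles the $\ell_1$ error, so the hypothesis of Lemma 8 holds.

*The initial law.* Round the entries of each stored matrix $V$ to the nearest multiples of $1/d$, obtaining $\tilde V$. Since $\|V-\tilde V\|_{\rm op}\le\frac12$ and $V\succeq I$, we have $\frac12V\preceq\tilde V\preceq\frac32V$. Let $\tilde Z$ be $Z$ computed from the rounded matrices. Then
$$Z\le\sqrt{3/2}\,\tilde Z,\qquad\tilde Z\le\sqrt2\,Z.\tag{7}$$

The entries of $V$ are bounded by $H(M+1)$, so each $\tilde V$ lies in a fixed set of at most $(5dHM)^{d^2}$ positive definite matrices. Consider the $[0,1]$-valued functions
$$s\mapsto\mathbb E_s\tilde Z\qquad\text{and}\qquad s\mapsto R^{-1}\mathbb E_s\sum_{t<H}\gamma^tr_i(y_i(t)),$$
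for all grid policies on $N_i^{\kappa_c}$ and all choices of rounded matrices. They form a deterministic family $\mathcal F$ with
$$|\mathcal F|\le2q^{SAn_c}(5dHM)^{2n_cd^2},\qquad\log\frac{2M|\mathcal F|}{\delta'}\le4n_c(SA+d^2)\iota_\delta=2k_mu_m^2 .$$
The initial states are independent with law $\mu$. By Hoeffding's inequality and a union bound, except with probability $\delta'$,
$$|\hat\mu(f)-\mu(f)|\le u_m\qquad\text{for all }f\in\mathcal F\text{ and }1\le m<M.\tag{8}$$

*Property (C2).* The case $m=0$ is trivial. For $m\ge1$, pass from $\hat J_i$ to $J_i^H$ in three steps.

1. Replacing $\hat r_i$ by $r_i$ costs at most $\hat{\mathbb E}_\xi\min\{R,\sum_tb_i^r(y_i(t))\}\le R\,\hat{\mathbb E}_\xi Z$.
2. Replacing $\hat P$ by $P$ costs at most $2R\,\hat{\mathbb E}_\xi Z$, by Lemma 8.
3. Replacing $\hat\mu$ by $\mu$ costs at most $Ru_m$, by (8).

The total error is also at most $R$. This proves (C2).

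*Property (C3).* Let $\mathbb E_{\hat\mu}$ and $\mathbb E_\mu$ denote expectations under the true kernels with the indicated initial law. Lemma 8 with $f=Z$, followed by (7) and (8), gives
$$\hat{\mathbb E}_\xi Z\le3\,\mathbb E_{\hat\mu}Z\le3\sqrt{3/2}\,\big(\mathbb E_\mu\tilde Z+u_m\big)\le6\,\mathbb E_\mu Z+6u_m .$$
Hence $B_i^m(\xi)\le R(18\,\mathbb E_\mu Z+19u_m)$ for $m\ge1$.

For $\xi=\xi(m)$, the quantity $\mathbb E_\mu Z$ is the conditional mean of the value of $Z$ observed in episode $m$. By Lemma 6(c), the observed values sum to at most $(Sn_c+1)HM\bar\epsilon$. By Lemma 3, except with probability $\delta'$,
$$\sum_mB_i^m(\xi(m))\le R\Big(1+36(Sn_c+1)HM\bar\epsilon+36\iota_\delta+19\sum_{1\le m<M}u_m\Big).$$
Since $k_m\ge m/2$, we have $\sum u_m\le4\sqrt{n_c(SA+d^2)\iota_\delta M}$.

If $\iota_\delta\le M$, every term is $O\big(RMn_c(SH+\sqrt{SA})\bar\epsilon\big)$. Otherwise $\bar\epsilon>1$, and (C3) is trivial. The total failure probability is at most $(Sn_c+3)\delta'\le\delta$. ∎

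## D Proofs of Corollary 1 and Theorem 4

**Proof of Corollary 1.** Take $\delta=1/(4n^2M^2)$. By a union bound, the bound of Theorem 1 (or Theorem 2) holds for all agents except with probability $1/M$. The exceptional event adds at most $R/M$ to the expected regret.

*Case 1.* Take $\tau=4(\alpha_\rho+R\gamma^H)+\tilde\epsilon/5$ and $L=\lceil\tilde\epsilon W/R\rceil$. (If $\omega(\rho)$ is unknown, its upper bound from Lemma 1 may be used throughout.) Since $n(2\kappa_c)\le n_c^2$, the expected regret is at most
$$\mathcal E_{\rm LO}+\frac{\tilde\epsilon}4+4n_c\epsilon_{\rm critic}+\frac{22Rn_c^2}M\Big(\frac{(U+2)R}{\tilde\epsilon}+\log\frac1\delta\Big)+\frac RM .$$
Insert Theorem 3 and solve for $M$. The factored critic gives (2). The model-free critic gives $M=\tilde O(R^2n_c^2d^2\tilde\epsilon^{-2}\log2n)$.

*Case 2.* Argue in the same way from Theorem 2, with $\tau=2R\gamma^H+4\bar\nu$.

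*Case 3.* In an MPG, every $\rho$ is admissible. By Lemma 1 and polynomial growth, there are $H$ and $\rho$ of order $\log(2/\tilde\epsilon)$ with $5\alpha_\rho+5R\gamma^H\le\tilde\epsilon/2$. Then $n_c$ is polylogarithmic in $1/\tilde\epsilon$, and $d$ is constant. Apply case 1 with accuracy $\tilde\epsilon/2$. Here
$$W\le(1-e^{-\eta})\sum_{\kappa\ge0}e^{-\eta\kappa}n(\kappa)=O(\eta^{-p})=\tilde O(\tilde\epsilon^{-p}),$$
so $L=\tilde O(\tilde\epsilon^{1-p})$ is also independent of $n$.

For $\max_i\mathbb E[\mathrm{Reg}_i]$, no union bound over agents is needed. Take $\delta=1/(4M^2Wn_c)$ in Theorem 1, or $\delta=1/(4M\,n(\kappa_G+\kappa_c))$ in Theorem 2. ∎

**Proof of Theorem 4.** The first phase maximizes uncertainty, as in reward-free exploration (Kaufmann et al., 2021). In episode $m$, select agents as in Algorithm 1. Their $\kappa_c$-neighborhoods are disjoint. The neighborhood of each selected agent $k$ plays a maximizer of $B_k^m$ over the grid, and all other agents play arbitrary grid policies.

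Apply Lemma 3 to the variables $\mathbf 1\{k\text{ is selected}\}\max_{\Xi^q}B_k^m$, which are at most $B_k^m(\xi(m))$. With probability at least $1-2n\delta$, every agent $k$ then satisfies (C2), (C3) and
$$\frac1M\sum_m\max_{\Xi^q}B_k^m\le\epsilon_* .$$
Each agent keeps the estimate $\hat J_k$ from the round that minimizes this maximum. Thus $|\hat J_k-J_k^H|\le\epsilon_*$ on $\Xi^q$.

The second phase starts from any grid policy. Call $k$ *unsatisfied* if some grid deviation has $D_k\hat J_k>3\epsilon_*+\alpha_\rho+R\gamma^H$. In each round, apply the selection rule among the unsatisfied agents only, and let each selected agent make such a deviation.

As in Appendix B.2, the moves can be executed one at a time. By Lemma 2, each raises $\sum_jF_j\in[-nR,nR]$ by more than $\epsilon_*$. At least one move occurs in every round in which some agent is unsatisfied. Hence no agent is unsatisfied after $\lceil2nR/\epsilon_*\rceil$ rounds.

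By Lemma 4, every Nash gap is then at most $5\epsilon_*+\alpha_\rho+2R\gamma^H+R/M$. Finally, $R/M\le\epsilon_*$. ∎

## E Proof of Theorem 5

**Part 1.** Let $\mathcal S_i=\mathcal A_i=\{\pm1\}$, let $\mu$ be uniform, and let $r_i=\mathbf 1\{s_i=1\}$. For signs $\sigma\in\{\pm1\}^n$, set
$$P_i(1\mid s,a_i)=\tfrac12+\Delta\sigma_ia_i,\qquad\Delta=\tfrac14\min\Big\{1,\sqrt{\log(2n)/N}\Big\}.$$
The agents do not interact, so $\sum_iJ_i$ is a potential.

Let $v_i(\xi)$ be the mean action of agent $i$, averaged over its two states. Each state has probability at least $\frac14$ at all times. Hence
$$\text{NE-Gap}_i(\xi)=\Delta\sum_{t\ge0}\gamma^{t+1}\,\mathbb E[1-\sigma_ia_i(t)]\ge\tfrac12\gamma R\Delta\,\big(1-\sigma_iv_i(\xi)\big).$$
If the averaged Nash regret is below $\frac12\gamma R\Delta$, then the time average of $v_i$ has sign $\sigma_i$ for every $i$. The output then identifies $\sigma$.

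Draw $\sigma$ uniformly. Each transition of agent $i$ can be written as $s_i'=a_iz$, where $z$ is a fresh sign with $\Pr(z=1)=\frac12+\Delta\sigma_i$. So the output is a randomized function of $N$ independent coin tosses per agent. The posterior of $\sigma$ is a product measure. Therefore all signs are identified with probability at most $(1-p_e)^n$, where $p_e$ is the Bayes error for one sign.

The inequality of Bretagnolle and Huber (1979) states that $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ for every event $E$. The divergence for one toss is $2\Delta\log\frac{1+2\Delta}{1-2\Delta}\le16\Delta^2$. Hence
$$p_e\ge\tfrac14e^{-16N\Delta^2}\ge\frac1{8n}.$$
Identification thus fails with probability at least $1-e^{-1/8}>\frac19$. For some $\sigma$, the expected regret is at least $\gamma R\Delta/18$, as claimed.

**Part 2.** Take the path $0,1,\dots,\ell$ with $\ell=2\kappa_G+1$.

- Each endpoint has states $\{-1,0,1\}$ and actions $\{\pm1\}$. From state $0$ it moves to the state equal to its action. From states $\pm1$ it moves to $0$.
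- Each interior agent has one action, zero reward, and a state $(u_j,v_j)\in\{-1,0,1\}^2$. It updates by $u_j(t+1)=u_{j-1}(t)$ and $v_j(t+1)=v_{j+1}(t)$, where $u_0:=s_0$ and $v_\ell:=s_\ell$.

All states start at zero. The endpoints earn
$$r_0=\tfrac12+\tfrac14(a_0u_1+s_0v_1),\qquad r_\ell=\tfrac12+\tfrac14(a_\ell v_{\ell-1}-s_\ell u_{\ell-1}).$$
Every ball of radius $\kappa_G$ contains exactly one endpoint. Taking $\Phi_i$ to be that endpoint's objective shows that the game is a $\kappa_G$-NMPG.

Let $x,y\in[-1,1]$ be the mean actions of agents $0$ and $\ell$ in state $0$. Their actions at even times are independent. We have $u_1(t)=a_0(t-2)$ at even times $t\ge2$, and $v_1(t)=a_\ell(t-\ell)$ at odd times $t\ge\ell$. At all other times these variables are zero. The other end of the path is symmetric. With $K=1/(4(1-\gamma^2))$, it follows that
$$J_0=\tfrac R2+K(\gamma^2x^2+\gamma^\ell xy),\qquad J_\ell=\tfrac R2+K(\gamma^2y^2-\gamma^\ell xy).$$

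These formulas give $\omega(2\kappa_G)=4K\gamma^\ell$. Under softmax, $x$ and $y$ have the form $\tanh((\theta_+-\theta_-)/2)$, which is $1$-Lipschitz in $\theta$. So Assumption 2 holds with $\nu(\kappa_G)=K\gamma^\ell$.

Each endpoint's objective is convex in its own mean action, so its best response is $\pm1$. Therefore every policy satisfies
$$\text{NE-Gap}_0+\text{NE-Gap}_\ell=K\gamma^2(2-x^2-y^2)+K\gamma^\ell(|x|+|y|)\ge2K\gamma^\ell,$$
where we used $\gamma^2\ge\gamma^\ell$, $|x|\ge x^2$ and $|y|\ge y^2$. Along any sequence of policies, one of the two endpoints thus has averaged regret at least $K\gamma^\ell$. ∎
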